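\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Vanishing of incremental spaces]{Vanishing of incremental spaces for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10; Secondary 37A35, 37A25, 60J05, 28A35.}
\keywords{incremental space, finite-block observables, $\psi$-mixing, entropy, determinism, extreme doubly stochastic measures.}

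\begin{abstract}
The incremental space $\I_k$ of a stationary process consists of the square-integrable functions of $k$ consecutive states that are orthogonal to every function of either adjacent $(k-1)$-block. We ask for which $k$ this space can be zero. Every subset of $\{2,3,\ldots\}$ occurs, for a real-valued process whose $\psi$-mixing coefficients from lag two onward lie below any prescribed positive sequence. Also, every aperiodic ergodic system of finite entropy has a real-valued generating process that retains the full entropy in both time directions, and for which the sums $a(X_1)+b(X_k)$ are dense among $k$-block observables for every $k$. In contrast, only finitely many $\I_k$ vanish for a nonconstant process that is finitely dependent, or absolutely regular with finite entropy. For an ergodic process on a countable alphabet, vanishing at all large $k$ forces determinism in at least one time direction. For an ergodic process on $d$ letters with entropy $h>0$, the lengths with $\I_k\ne\{0\}$ have lower density at least $1/\lfloor(\log d)/h\rfloor$, and this bound is sharp.
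\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in\ZZ}$ be a stationary process. An observable $f(X_1,\ldots,X_k)$ makes no real use of the block length $k$ if it can be written as
\[
u(X_1,\ldots,X_{k-1})+v(X_2,\ldots,X_k).
\]
Alhakim \cite{Alhakim2026} calls the orthogonal complement of these sums the \emph{incremental space} $\I_k$. He proves that, for a Markov chain, each nonzero $\I_m$ with $2\le m\le k$ contributes the eigenvalue $k-m+1$ to the Green--Kubo covariance operator of $k$-blocks. This extends the integer spectrum of the independent case \cite{Alhakim2004}. He also notes that the definition makes sense for any stationary process, and suggests the condition $\I_k=\{0\}$ as a Hilbert-space analogue of finite memory.

This raises a question that comes before any spectral computation. At which lengths can the incremental space be zero, and what does its vanishing say about the process? For a nonconstant independent sequence it never vanishes. For a recursion $X_{t+1}=g(X_t)$ it always does. On a finite alphabet, vanishing at all large lengths implies at most linear word complexity, and hence zero entropy, by a formula of Cassaigne \cite{Cassaigne1997}; see also Dolce and Perrin \cite{DolcePerrin}. These cases suggest that vanishing is a symptom of determinism.

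We show that on a continuous state space it need not be. The set of vanishing lengths can be prescribed arbitrarily for a process that is $\psi$-mixing at any prescribed positive rate from lag two onward. In particular, there are such processes for which every block observable is a limit of sums
\[
g_1(X_1)+\cdots+g_k(X_k).
\]
A second construction works inside any aperiodic ergodic system of finite entropy. It makes every incremental space vanish while keeping the entropy of the present, given either the past or the future, equal to the entropy of the system.

We then find the limits of this phenomenon. For a nonconstant process, finite dependence leaves only finitely many vanishing lengths. So does absolute regularity together with finite entropy, which means that the two constructions cannot be merged. For an ergodic process, vanishing at all large lengths does force determinism in one time direction under a domination condition, which holds for countable alphabets and for Markov chains of finite order. On finite alphabets we determine the least possible density of nonvanishing lengths for an ergodic process of given positive entropy.

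The closest earlier work concerns a single joint distribution. Douglas \cite{Douglas1964} and Lindenstrauss \cite{Lindenstrauss1965} showed that a law on a product of two spaces is extreme among the laws with its marginals exactly when the sums $u(x)+v(y)$ are dense in $L^1$. Losert \cite{Losert1982} constructed an extreme doubly stochastic measure that is not carried by countably many graphs. See \cite{AhmadKimMcCann,KNSS2002} for the geometry of such supports. On the side of processes, our constructions are related to the perfect partitions of Rokhlin and Sinai \cite{RokhlinSinai1961}, and to the bilaterally deterministic processes of Ornstein and Weiss \cite{OrnsteinWeiss1975} and Bradley \cite{Bradley1986}. Those results concern generated $\sigma$-fields, whereas vanishing concerns linear spans. We are not aware of an earlier study of the possible sets of vanishing lengths.

Section~2 fixes notation and reviews the finite-alphabet case. Section~3 states the two constructions and the obstructions, and Section~4 proves them. Section~5 applies the results to Markov chains and to exact superposition formulas.

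\section{Background and notation}

Throughout, $X=(X_t)_{t\in\ZZ}$ is strictly stationary with values in a standard Borel space $E$. Incremental spaces, determinism, entropy and mixing are unchanged by an injective Borel recoding of $E$, so we take $E\subset[0,1]$ when convenient. We write $X_{[s,t]}=(X_s,\ldots,X_t)$, and use $X_{<t}$, $X_{\ge t}$ and similar symbols for half-lines.

\subsection{Incremental spaces and the vanishing set}

Let $\pi_k$ be the law of $X_{[1,k]}$, and let $\mathcal H_k$ be the space of centered functions in $L^2(\pi_k)$. As in \cite{Alhakim2026}, $W_{k-1}^L$ and $W_{k-1}^R$ are the subspaces of functions of $X_{[1,k-1]}$ and of $X_{[2,k]}$. For $k\ge2$, the orthogonal complement of their sum in $\mathcal H_k$ is
\[
\I_k=\bigl\{f\in L^2(\pi_k):\ \EE(f\mid X_{[1,k-1]})=\EE(f\mid X_{[2,k]})=0\bigr\}.
\]

\begin{definition}[Vanishing set]
The vanishing set of $X$ is
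\[
\V(X)=\{k\ge2:\ \I_k=\{0\}\}.
\]
\end{definition}

Thus $k\in\V(X)$ exactly when $W_{k-1}^L+W_{k-1}^R$ is dense in $\mathcal H_k$. Reversing time does not change $\V(X)$.

\subsection{Determinism, entropy and mixing}

The process is \emph{forward deterministic} if $X_0$ is almost surely a function of $X_{<0}$, and \emph{backward deterministic} if it is almost surely a function of $X_{>0}$. If neither holds, it is \emph{nondeterministic in both directions}.

We write $h(Y)$ for the Kolmogorov--Sinai entropy of a process $Y$. For a general state space, $H(X_0\mid\mathcal G)$ means the supremum of $H(q(X_0)\mid\mathcal G)$ over finite-valued Borel maps $q$. For jointly stationary finite-valued processes $Y$ and $M$, Pinsker's formula states that
\begin{equation}\label{E:Pinsker}
h(Y,M)=h(M)+H(Y_0\mid Y_{<0},M).
\end{equation}
Here the conditioning is on the whole process $M$, and $Y_{<0}$ may be replaced by $Y_{>0}$. We refer to Glasner \cite{Glasner2003} for this and other standard facts of ergodic theory.

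For $n\ge1$, put
\[
\psi(n)=\sup\left|\frac{\PP(A\cap B)}{\PP(A)\PP(B)}-1\right|,
\]
the supremum being over $A\in\sigma(X_{\le0})$ and $B\in\sigma(X_{\ge n})$ of positive probability. Let $\beta(n)$ be the total variation distance between the law of $(X_{\le0},X_{\ge n})$ and the product of its two marginals. This distance is the supremum over events, that is, half of the variation norm $\|\cdot\|_{\mathrm{var}}$ of the difference. The process is \emph{absolutely regular} if $\beta(n)\to0$, and \emph{finitely dependent} if $\psi(n)=0$ for some $n$. One has $\beta(n)\le\psi(n)$.

The unqualified word \emph{mixing} has its ergodic-theoretic meaning. An absolutely regular process is mixing and has trivial one-sided tails. Unless it is constant, it is therefore nondeterministic in both directions.

\subsection{Finite alphabets and extension graphs}

Suppose that $E$ is finite. The extension graph of a word $w$ of length $k-2$ is the bipartite graph with an edge $(a,b)$ whenever $\pi_k(awb)>0$. A function $f$ belongs to $\I_k$ exactly when, for every $w$, the matrix $f(awb)\pi_k(awb)$ has zero row and column sums. Hence $k\in\V(X)$ exactly when all these graphs are forests. In that case the second difference of the word complexity at $k-2$ is nonpositive; see \cite{Cassaigne1997} and \cite[Proposition~3.2]{DolcePerrin}. This gives the zero-entropy statement quoted in the introduction.

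\section{Main results}

We begin with the two constructions. All proofs are given in Section~4.

\begin{theorem}[Arbitrary vanishing sets]\label{T:arbitrary}
Let $S\subset\{2,3,\ldots\}$, and let $(r_n)_{n\ge2}$ be any positive numbers. There is a stationary $[0,1]$-valued process $X$, nondeterministic in both directions, such that
\[
\V(X)=S\qquad\text{and}\qquad \psi(n)\le r_n\quad\text{for all }n\ge2 .
\]
For every $k\in S$, the sums $g_1(X_1)+\cdots+g_k(X_k)$ with square-integrable terms are dense in $L^2(\pi_k)$.
\end{theorem}

This construction uses infinitely many independent noises at each site. The next one adds no randomness to a given process.

\begin{theorem}[Reduction to the two endpoints]\label{T:generator}
Let $\xi$ be an aperiodic ergodic finite-valued process of entropy $h$. There is a $[0,1]$-valued stationary coding $X_t=\Phi((\xi_{t+s})_{s\in\ZZ})$ such that $\xi_t$ is a function of $X_t$ and the following hold.
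\begin{enumerate}
\item[(a)] For every $k\ge2$, the sums $a(X_1)+b(X_k)$ with $a,b$ bounded are dense in $L^2(\pi_k)$. In particular, $\V(X)=\{2,3,\ldots\}$.
\item[(b)] $H(X_0\mid X_{<0})=H(X_0\mid X_{>0})=h$.
\item[(c)] If $\xi$ has completely positive entropy, for example if it is i.i.d., then both one-sided tail $\sigma$-fields of $X$ are trivial.
\end{enumerate}
\end{theorem}

By Krieger's theorem \cite{Krieger1970}, an invertible ergodic system of finite entropy on a standard probability space has a finite generator. So Theorem~\ref{T:generator} applies to every aperiodic system of this kind. When $h>0$, part (b) shows that $X$ is nondeterministic in both directions.

\subsection{Obstructions to vanishing}

Take $E\subset[0,1]$. Let $\widetilde\pi_k$ be the law that agrees with $\pi_k$ on both adjacent $(k-1)$-blocks and makes the endpoints conditionally independent given the middle block $\Xi=X_{[2,k-1]}$. Let $\gamma_k$ be the total variation distance between $\pi_k$ and $\widetilde\pi_k$. The basic obstruction is that two endpoints which are uncertain and nearly conditionally independent produce an incremental function.

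\begin{proposition}[Four-corner inequality]\label{P:corner}
If $k\in\V(X)$, then
\[
\EE\bigl[\Var(X_1\mid\Xi)\,\Var(X_k\mid\Xi)\bigr]\le\gamma_k .
\]
\end{proposition}

To use this inequality we need $\gamma_k\to0$. For $0\le r\le\infty$, let $\kappa_r$ be the conditional law of $X_0$ given the $r$ preceding states. Let $Q_r$ be the law obtained by drawing the past $X_{<0}$ and then drawing a state from $\kappa_r$. Thus $Q_\infty$ is the true law of $(X_{<0},X_0)$, and $Q_0$ is a product law.

\begin{definition}[Dominated process]
The process $X$ is dominated if
\[
Q_\infty\ll\overline Q,\qquad \overline Q=\sum_{0\le r<\infty}2^{-r-1}Q_r .
\]
\end{definition}

A Markov chain of order $r$ is dominated, since $Q_\infty=Q_r$. If $\kappa_\infty$ almost surely has a density with respect to a fixed $\sigma$-finite measure, then $Q_\infty\ll Q_0$. In particular, every process on a countable alphabet is dominated.

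\begin{theorem}[Vanishing and determinism]\label{T:dominated}
Let $X$ be ergodic, dominated, and nondeterministic in both directions. Then the runs of consecutive integers in $\V(X)$ have bounded length. If $X$ is also mixing, then $\V(X)$ is finite.
\end{theorem}

Both directions are needed. For independent fair bits $\xi_t$, the Markov chain $X_t=(X_{t-1}+\xi_t)/2$ is mixing and is not forward deterministic. Yet $X_k$ determines $X_{[1,k]}$, so every $\I_k$ vanishes.

\begin{theorem}[Limits of the constructions]\label{T:limits}
Let $X$ be a nonconstant stationary process. Then $\V(X)$ is finite in each of the following cases:
\begin{enumerate}
\item[(a)] $X$ is finitely dependent;
\item[(b)] $X$ is absolutely regular and has finite entropy.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness of the hypotheses]
Let $S$ be infinite in Theorem~\ref{T:arbitrary}. By part (a) above, no $r_n$ can be replaced by zero. By part (b), the process must have infinite entropy when $r_n\to0$. Lag one cannot be included either, because $\psi(1)<\infty$ implies $Q_\infty\ll Q_0$, and Theorem~\ref{T:dominated} then applies. Similarly, the process of Theorem~\ref{T:generator} is never absolutely regular.
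\end{remark}

The next result shows that the closure taken in \cite{Alhakim2026}, in passing from $W_{k-1}^L+W_{k-1}^R$ to a closed subspace, is essential to both constructions.

\begin{theorem}[Exact reduction]\label{T:exact}
Let $X$ be ergodic, and suppose that
\[
\mathcal H_k=W_{k-1}^L+W_{k-1}^R,
\]
without closure, for all large $k$. Then $X$ is deterministic in at least one direction.
\end{theorem}

On a finite alphabet, entropy controls how often the incremental space is nonzero.

\begin{theorem}[Sharp density bound]\label{T:density}
Let $X$ be an ergodic process on $d\ge2$ letters with entropy $h>0$. Then
\[
\liminf_{L\to\infty}\frac1L\,\#\{2\le k\le L:\ \I_k\ne\{0\}\}
\ \ge\ \frac1{\lfloor(\log d)/h\rfloor}.
\]
For every $d\ge2$ and $0<h\le\log d$, some such process gives equality.
\end{theorem}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{T:arbitrary}}\label{S:sharing}

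If $S$ is empty, take a nonconstant i.i.d.\ sequence. Otherwise, we split each of countably many block observables into noisy summands, one stored at each site of its block. This is additive secret sharing. Over the integers it cannot hide an arbitrary secret perfectly \cite{ChorKushilevitz1993}. We use two-sided geometric noise, as in differential privacy \cite{GRS2012}, to hide a bit up to a likelihood ratio close to one.

\medskip\noindent\emph{Construction.}
Choose $k_1,k_2,\ldots\in S$ so that every element of $S$ occurs infinitely often. Put
\[
E=\{-1,1\}\times\prod_{n\ge1}\ZZ^{k_n}.
\]
A state consists of a sign $x^0$, which is its level $0$, and a vector $(x^{n,1},\ldots,x^{n,k_n})$ at each level $n\ge1$.

Let $\mathcal C_k$ be the algebra of subsets of $E^k$ generated by the conditions that a given coordinate at a given site has a given value. It is countable, and each of its sets involves finitely many levels. Its indicators span a dense subspace of $L^2$ for every law on $E^k$. Choose functions $f_n:E^{k_n}\to\{0,1\}$ so that $f_n$ depends only on the levels below $n$, and every indicator from every $\mathcal C_k$, $k\in S$, occurs among them. To do this, assign the sets of $\mathcal C_k$ successively to sufficiently large unused indices with $k_n=k$, and put $f_n=0$ at the remaining indices.

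Let $\varepsilon_n>0$ be numbers, fixed below, such that
\[
\delta_N=\sum_{n>N}k_n^2\varepsilon_n<\infty,\qquad N\ge0 .
\]
Take independent fair signs $X_t^0$. Independently of them, take independent integer variables $Z^n_{s,j}$, for $n\ge1$, $s\in\ZZ$ and $1\le j<k_n$, with $\PP(Z^n_{s,j}=z)$ proportional to $e^{-\varepsilon_n|z|}$. Set $Z^n_{s,0}=Z^n_{s,k_n}=0$.

The \emph{window} $(n,s)$ consists of the sites $s+1,\ldots,s+k_n$. A \emph{placement} $p$ selects an index $p(n,s)\in\{1,\ldots,k_n\}$ for each window, and we say that the window is placed at the site $s+p(n,s)$. Given $p$, define the levels recursively by
\begin{equation}\label{E:shares}
X^{n,j}_{s+j}=Z^n_{s,j}-Z^n_{s,j-1}
+\one_{\{j=p(n,s)\}}\,f_n(X_{[s+1,s+k_n]}),
\end{equation}
for $1\le j\le k_n$. Denote the resulting law on $E^{\ZZ}$ by $\PP_p$. The \emph{standard} placement is $p(n,s)=k_n$. It gives a stationary law $\PP$, and this is our process. The other placements serve only for comparison.

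\begin{lemma}\label{L:move}
Suppose that $p$ is standard at the levels $n\le N$, and is nonstandard in at most $k_n$ windows at each level $n>N$. Then
\[
e^{-\delta_N}\PP\le\PP_p\le e^{\delta_N}\PP .
\]
\end{lemma}

\begin{proof}
Condition on all levels below $n$. The vectors $(X^{n,j}_{s+j})_{1\le j\le k_n}$, $s\in\ZZ$, are then independent, and together they make up level $n$. Consider a window in which $f_n$ has the value $u\in\{0,1\}$ and $p(n,s)=i$. Its vector is supported on $\{y:\sum_jy_j=u\}$, with mass
\[
C_n\prod_{j=1}^{k_n-1}\exp\bigl(-\varepsilon_n|y_1+\cdots+y_j-u\one_{\{j\ge i\}}|\bigr),
\]
where $C_n$ depends only on $n$. Changing $i$ multiplies this mass by a factor between $e^{-k_n\varepsilon_n}$ and $e^{k_n\varepsilon_n}$. Hence the two conditional laws of level $n$ agree for $n\le N$, and are within a factor $e^{k_n^2\varepsilon_n}$ for $n>N$. Multiplying these bounds proves the claim for events involving finitely many levels. The monotone class theorem extends it to all events.
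\end{proof}

\noindent\emph{Lengths in $S$.}
Summing (\ref{E:shares}) over $j$ gives
\begin{equation}\label{E:additive}
f_n(X_{[1,k_n]})=\sum_{j=1}^{k_n}X_j^{n,j}.
\end{equation}
Each term is a square-integrable function of one state. For $k\in S$, the left sides with $k_n=k$ span a dense subspace of $L^2(\pi_k)$. This proves the last assertion of the theorem, and shows that $S\subset\V(X)$.

\medskip\noindent\emph{Lengths outside $S$.}
Let $k\ge2$ and $k\notin S$. Place every window containing $0$ at $0$. Place the window $[1,k_n]$ at $1$ if $k_n<k$. Leave all other windows standard. One of the $k_n$ windows containing $0$ already ends there, so Lemma~\ref{L:move} applies with $N=0$.

Because $k_n\ne k$, every window placed at a site $t\in[2,k]$ is now contained in $[2,t]$. Every window placed at $1$ is contained in $[1,k-1]$. By induction on the level, $X_{[2,k]}$ is a function of the noises $Z$ and the signs $X^0_{[2,k]}$. Likewise, $X_{[1,k-1]}$ is a function of the noises and $X^0_{[1,k-1]}$. Under $\PP_p$, the product $g=X_1^0X_k^0$ therefore has zero conditional mean given either adjacent block.

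Let $w$ be the density of the $k$-block law of $\PP_p$ with respect to $\pi_k$. It is bounded above and away from zero. Hence $gw$ is a nonzero element of $\I_k$, and $\V(X)=S$.

\medskip\noindent\emph{Mixing.}
Fix $N\ge0$ and put $R_N=k_1+\cdots+k_N$, with $R_0=0$. Place at $0$ every window of level greater than $N$ that contains $0$, and leave the others standard. Let $U_t$ collect the sign $X_t^0$ and all noises $Z^n_{s,j}$ with $s+j=t$. The $U_t$ are independent, and the noises appearing directly in $X_t$ belong to $U_{t-1}$ and $U_t$.

A window placed at a negative site ends there. So $X_{\le t}$ is a function of $U_{\le t}$ for every $t<0$. By induction, the levels at most $N$ of $X_t$ are functions of $U_{\ge t-1-R_N}$. A window of higher level that is placed at a positive site is contained in $[1,\infty)$. A second induction shows that $X_{\ge1}$ is a function of $U_{\ge-R_N}$.

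Thus $X_{\le-R_N-1}$ and $X_{\ge1}$ are independent under $\PP_p$. Applying Lemma~\ref{L:move} to $A$, $B$ and $A\cap B$ gives
\[
\psi(R_N+2)\le e^{3\delta_N}-1 .
\]
Now set
\[
b_N=\tfrac13\log\bigl(1+\min\{r_n:2\le n<R_{N+1}+2\}\bigr),
\qquad
\varepsilon_n=\frac{b_{n-1}}{2^nk_n^2}.
\]
The $b_N$ are positive and nonincreasing, so $\delta_N\le b_N$. Since $\psi$ is nonincreasing, $\psi(n)\le r_n$ whenever $R_N+2\le n<R_{N+1}+2$. This covers every $n\ge2$.

We may assume from the outset that $r_n\to0$. The process is then absolutely regular and nonconstant, hence nondeterministic in both directions. A Borel injection of $E$ into $[0,1]$ finishes the proof.

\subsection{Proof of Theorem \ref{T:generator}}\label{S:counter}

Let $T$ be the shift on the path space of $\xi$. All processes in this proof are stationary codings of $\xi$. We replace the noise of the previous proof by a running total along a Rokhlin tower, which is the usual device for approximating a function by a coboundary. The additional point is that this total can be computed from either side, given a record of very small entropy.

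\begin{lemma}\label{L:counter}
Let $Y$ be a finite-valued process, let $m\ge1$ and $\delta>0$, and let $\varphi_t=f(Y_{[t,t+m]})$ take values in $\{0,1\}$. There are finite-valued processes $A$, $\widetilde A$ and $M$, the first two integer-valued, such that:
\begin{enumerate}
\item[(i)] $\varphi_t=\widetilde A_{t+m}-A_t$;
\item[(ii)] $h(M)\le\delta$;
\item[(iii)] $(A_t,\widetilde A_t)$ is measurable with respect to $\sigma(Y_{\le t},M)$, and also with respect to $\sigma(Y_{\ge t},M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $N\ge2$. Take a set $C$ that is maximal, modulo null sets, subject to $C,T^mC,\ldots,T^{(N-1)m}C$ being disjoint. Since $T^m$ is aperiodic, the sets $T^{jm}C$ with $|j|<N$ cover almost everything. Call $t$ \emph{marked} if $T^t\xi\in C$. In each residue class modulo $m$, consecutive marked times are then between $N$ and $2N-1$ steps of size $m$ apart. Also $\PP(C)\le1/N$.

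Let $\tau(t)$ be the last marked time among $t,t-m,t-2m,\ldots$, and define
\[
A_t=\sum_{\substack{\tau(t)\le u<t\\ u\equiv t\ (\mathrm{mod}\ m)}}\varphi_u,
\qquad
\widetilde A_t=A_{t-m}+\varphi_{t-m}.
\]
Put $M_t=\widetilde A_t$ at marked times and $M_t=*$ otherwise. Property (i) holds by definition. The variable $M_0$ equals $*$ with probability at least $1-1/N$, and has at most $2N$ other values. So $h(M)\le H(M_0)=O(N^{-1}\log N)$, which gives (ii) for large $N$.

The process $M$ determines the marked times. Both $A_t$ and $\widetilde A_t$ involve only terms $\varphi_u$ with $u\le t-m$, and these are functions of $Y_{\le t}$. This proves the first half of (iii). For the second half, let $t'$ be the first marked time among $t+m,t+2m,\ldots$. Then
\[
A_t=M_{t'}-(\varphi_t+\varphi_{t+m}+\cdots+\varphi_{t'-m}),
\]
which is determined by $Y_{\ge t}$ and $M$. Finally, $\widetilde A_t$ equals $M_t$ if $t$ is marked, and equals $A_t$ otherwise.
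\end{proof}

Regard $\xi$ as integer-valued, and put $E=\ZZ\times\prod_{n\ge1}\ZZ^2$. On this state space, choose $\mathcal C_k$, $k_n$ and $f_n$ as in Section~\ref{S:sharing}, with $S=\{2,3,\ldots\}$. Start with $Y^0=\xi$. At stage $n$, apply Lemma~\ref{L:counter} to $Y^{n-1}$ and $f_n$, with $m=k_n-1$ and $\delta=2^{-n}$. Call the resulting processes $A^n,\widetilde A^n,M^n$, and set $Y^n=(Y^{n-1},A^n,\widetilde A^n)$. Define
\[
X_t=(\xi_t,A_t^1,\widetilde A_t^1,A_t^2,\widetilde A_t^2,\ldots).
\]
By (i),
\begin{equation}\label{E:endpoints}
f_n(X_{[1,k_n]})=\widetilde A^n_{k_n}-A^n_1 .
\end{equation}
The left sides include all indicators from every $\mathcal C_k$, so (a) follows.

By (iii) and induction,
\[
\sigma(X_{<0})\subset\sigma(Y^n_{<0},M^{n+1},M^{n+2},\ldots).
\]
Since $h(Y^n)=h$, formula (\ref{E:Pinsker}) and subadditivity of entropy give
\[
H(Y_0^n\mid Y^n_{<0},M^{n+1},\ldots,M^J)\ge h-\sum_{j=n+1}^Jh(M^j)\ge h-2^{-n}.
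\]
Letting $J\to\infty$, we obtain
\begin{equation}\label{E:retained}
H(Y^n_0\mid X_{<0})\ge h-2^{-n}.
\end{equation}
Thus $H(X_0\mid X_{<0})\ge h$. Conversely, for finite-valued $q$, the quantity $H(q(X_0)\mid X_{<0})$ is at most the entropy of the factor $(q(X_t))$, and hence at most $h$. The same argument applies to $X_{>0}$, which proves (b).

For (c), let $\zeta_0$ be finite-valued and measurable with respect to the past tail of $X$. That tail is shift-invariant, so the whole process $\zeta_t=\zeta_0\circ T^t$ is measurable with respect to $\sigma(X_{<0})$. By (\ref{E:Pinsker}) and (\ref{E:retained}),
\[
h=h(Y^n,\zeta)\ge h(\zeta)+h-2^{-n}
\]
for all $n$. So $h(\zeta)=0$, and completely positive entropy makes $\zeta_0$ constant. The future tail is treated in the same way. It remains only to inject $E$ into $[0,1]$.

\subsection{Proof of Proposition \ref{P:corner}}

We average the classical perturbation that puts alternating signs on the corners of a rectangle; compare \cite{Lindenstrauss1965}. Let $w$ be the density of $\pi_k\wedge\widetilde\pi_k$ with respect to $\widetilde\pi_k$. Then $0\le w\le1$ and $\int w\,d\widetilde\pi_k=1-\gamma_k$.

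Given $\Xi$, draw $U,U'$ from the conditional law of $X_1$, and $V,V'$ from that of $X_k$, all four independently. Put
\begin{gather*}
\Lambda=w(U,\Xi,V)\,w(U',\Xi,V)\,w(U,\Xi,V')\,w(U',\Xi,V'),\\
\Delta=(U-U')(V-V'),\qquad F(U,\Xi,V)=\EE(\Lambda\Delta\mid U,\Xi,V).
\end{gather*}
Exchanging $V$ with $V'$, or $U$ with $U'$, changes the sign of $\Lambda\Delta$. Hence the signed measure $F\widetilde\pi_k$ has zero marginal on both adjacent $(k-1)$-blocks. Since $|F|\le w$, this measure equals $f\pi_k$ for some $f$ with $|f|\le1$, and $f\in\I_k$.

If $k\in\V(X)$, it follows that $F=0$ almost everywhere for $\widetilde\pi_k$. The same two symmetries then give
\[
0=4\,\EE(\Lambda\Delta\,UV)=\EE(\Lambda\Delta^2)\ge\EE\Delta^2-\EE(1-\Lambda).
\]
Here $\EE\Delta^2=4\,\EE[\Var(X_1\mid\Xi)\Var(X_k\mid\Xi)]$. Each of the four factors of $\Lambda$ has mean $1-\gamma_k$, so $\EE(1-\Lambda)\le4\gamma_k$. The inequality follows.

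\subsection{Proof of Theorem \ref{T:dominated}}\label{S:dominated}

We first show that domination implies $\gamma_k\to0$. Fix $\varepsilon>0$. Approximate $dQ_\infty/d\overline Q$ in $L^1(\overline Q)$ by a bounded nonnegative function of finitely many coordinates, and then truncate the series defining $\overline Q$. This gives an integer $s$ and a finite kernel $\lambda$, depending only on $X_{[-s,-1]}$, with
\[
\EE\|\kappa_\infty-\lambda\|_{\mathrm{var}}\le\varepsilon .
\]
The left side is the variation norm of a signed measure on the pairs (past, present). Projecting that measure onto the sites $[-r,0]$ cannot increase its norm. Hence $\EE\|\kappa_r-\lambda\|_{\mathrm{var}}\le\varepsilon$ for $r\ge s$. For $k\ge s+2$ we conclude that
\[
2\gamma_k=\EE\|\kappa_{k-1}-\kappa_{k-2}\|_{\mathrm{var}}\le2\varepsilon .
\]

Next define
\[
v_t^+=\Var(X_t\mid X_{<t}),\qquad v_t^-=\Var(X_t\mid X_{>t}),\qquad c_k=\EE(v_1^-v_k^+).
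\]
By stationarity and martingale convergence, $\Var(X_1\mid\Xi)-v_1^-$ and $\Var(X_k\mid\Xi)-v_k^+$ tend to zero in $L^1$ as $k\to\infty$. All these variances are bounded. Proposition~\ref{P:corner} therefore shows that
\begin{equation}\label{E:key}
\{k\in\V(X):\ c_k>\varepsilon\}\quad\text{is finite for every }\varepsilon>0 .
\end{equation}

Nondeterminism in both directions means that $c=\EE v_0^-\,\EE v_0^+$ is positive. For every $a\ge1$,
\[
\Bigl|\frac1L\sum_{k=a+1}^{a+L}c_k-c\Bigr|
\le\Bigl\|\frac1L\sum_{t=1}^Lv_t^+-\EE v_0^+\Bigr\|_2 .
\]
By the mean ergodic theorem, the right side is below $c/2$ for some $L$. Any $L$ consecutive lengths then include one with $c_k>c/2$. By (\ref{E:key}), only finitely many such intervals lie in $\V(X)$, so its runs are bounded. If $X$ is mixing, then $c_k\to c$, and (\ref{E:key}) shows that $\V(X)$ is finite.

\subsection{Proof of Theorem \ref{T:limits}}

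(a) Let $m\ge0$ be the least integer such that $X_{\le0}$ and $X_{\ge m+1}$ are independent. Then $X_{\le0}$ and $X_{\ge m}$ are dependent. For $m=0$, this is because $X_0$ is nonconstant. So there are $r\ge1$ and bounded centered observables
\[
\phi_t=\phi(X_{[t-r+1,t]}),\qquad \chi_t=\chi(X_{[t,t+r-1]})
\]
with $\theta=\EE(\phi_t\chi_{t+m})\ne0$. For $k\ge2$, define
\[
f=\EE(\phi_{1-m}\,\chi_{k+m}\mid X_{[1,k]}).
\]
The variable $\chi_{k+m}$ is centered and independent of $X_{\le k-1}$. Hence $f$ is orthogonal to every function of $X_{[1,k-1]}$. Similarly, $\phi_{1-m}$ is centered and independent of $X_{\ge2}$. Thus $f\in\I_k$.

For $k\ge2r+m$, the product $\chi_1\phi_k$ is a function of $X_{[1,k]}$, and the variables $\phi_{1-m}\chi_1$ and $\phi_k\chi_{k+m}$ are independent. Therefore
\[
\EE(f\chi_1\phi_k)=\theta^2\ne0,
\]
and $\I_k\ne\{0\}$.

\medskip
(b) By Theorem~\ref{T:dominated}, it suffices to show that $Q_\infty\ll Q_0$. Let $h<\infty$ be the entropy and fix $n\ge1$. For every finite-valued $q$, the chain rule gives
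\[
H\bigl(q(X_{-n}),\ldots,q(X_{-1})\mid X_{<-n}\bigr)\le nh .
\]
Write $\mu(\cdot\mid u)$ for the conditional law of $X_{[-n,-1]}$ given $X_{<-n}=u$. Let $q$ run through the dyadic partitions of $[0,1]$. Monotone convergence gives
\[
\EE\bigl[-\log\mu(\{X_{[-n,-1]}\}\mid X_{<-n})\bigr]\le nh .
\]
So $X_{[-n,-1]}$ is almost surely an atom of its conditional law.

Let $N$ be a $Q_0$-null Borel set. Write its points as $(u,v,x)$, corresponding to $(X_{<-n},X_{[-n,-1]},X_0)$, and put
\[
N'=\bigl\{(u,x):\ \mu(\{v:(u,v,x)\in N\}\mid u)>0\bigr\}.
\]
By Fubini's theorem, $N'$ is null for the product of the laws of $X_{<-n}$ and $X_0$. If $(u,v,x)\in N$ and $v$ is an atom of $\mu(\cdot\mid u)$, then $(u,x)\in N'$. Consequently,
\[
Q_\infty(N)\le\PP\bigl((X_{<-n},X_0)\in N'\bigr)\le\beta(n+1).
\]
Letting $n\to\infty$ gives $Q_\infty(N)=0$, as required.

\subsection{Proof of Theorem \ref{T:exact}}

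Fix a large $k$, and let $\EE_L$ and $\EE_R$ denote conditional expectation given $X_{[1,k-1]}$ and $X_{[2,k]}$. The addition map from the $L^2$ spaces of these two blocks to $L^2(\pi_k)$ is onto. Its adjoint is therefore bounded below, so for some $C=C(k)$,
\[
\|f\|_2^2\le C\bigl(\|\EE_Lf\|_2^2+\|\EE_Rf\|_2^2\bigr),\qquad f\in L^2(\pi_k).
\]

Let $D\subset E^k$ be the event that $X_k$ is not an atom of its conditional law given $X_{[1,k-1]}$, and $X_1$ is not an atom of its conditional law given $X_{[2,k]}$. Apply the inequality to $f=\sum_J\pm\one_{D\cap J}$, where $J$ runs over the dyadic cubes of one generation. Averaging over independent fair signs gives
\begin{align*}
\PP(D)&\le C\sum_J\bigl(\|\EE_L\one_{D\cap J}\|_2^2+\|\EE_R\one_{D\cap J}\|_2^2\bigr)\\
&\le C\,\EE\Bigl[\one_D\sum_J\one_J\,(\EE_L\one_J+\EE_R\one_J)\Bigr].
\end{align*}
As the cubes shrink, the inner sum decreases to the sum of the conditional masses of the two observed endpoints. This limit is zero on $D$. Hence $\PP(D)=0$.

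Let $D_t^+$ be the event that, for every finite $r\ge0$, the value $X_t$ is not an atom of its conditional law given the $r$ preceding states. Define $D_t^-$ in the same way using the following states. We have shown that $\PP(D_1^-\cap D_k^+)=0$ for all large $k$. By ergodicity, one of $D_0^+$ and $D_0^-$ is null. Reversing time if necessary, assume that $\PP(D_0^+)=0$.

Then $X_0$ is almost surely an atom of $\sum_r2^{-r-1}\kappa_r$. For almost every past, the section of a $\overline Q$-null set contains no such atom. So $X$ is dominated. Since $\V(X)$ contains all large integers, Theorem~\ref{T:dominated} shows that $X$ is deterministic in at least one direction.

\subsection{Proof of Theorem \ref{T:density}}

We use the following theorem of Kneser \cite{Kneser1956}. Let $A,B$ be compact subsets of a compact abelian group with Haar probability measure $\mu$. If $\mu(A+B)<\mu(A)+\mu(B)$, then there is an open subgroup $G_0$ such that
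\begin{equation}\label{E:Kneser}
\mu(A+B)=\mu(A+G_0)+\mu(B+G_0)-\mu(G_0).
\end{equation}

Put $n=\lfloor(\log d)/h\rfloor$, and keep the notation of Section~\ref{S:dominated}. The entropy of $X_0$ given the past is $h$, and so is its entropy given the future. A conditional law with zero variance contributes no entropy, and any other contributes at most $\log d$. Hence
\[
\PP(v_0^\pm>0)\ge\frac h{\log d}>\frac1{n+1}.
\]

Represent the Kronecker factor of $X$ as an ergodic rotation by $\alpha$ on a compact metrizable abelian group $G$. Let $u^\pm$ be the conditional expectations of $v_0^\pm$ on this factor, and put $A^\pm=\{u^\pm>0\}$. Since $v_0^\pm\ge0$, we have $\mu(A^\pm)>1/(n+1)$. The Koopman--von Neumann decomposition gives
\[
c_{k+1}=\Gamma(k\alpha)+e_k,\qquad
\Gamma(z)=\int_Gu^-(y)\,u^+(y+z)\,d\mu(y),
\]
where $\Gamma$ is continuous and $L^{-1}\sum_{k\le L}|e_k|\to0$.

By equidistribution, the set of $k$ with $\Gamma(k\alpha)>2\varepsilon$ has lower density at least $\mu(\Gamma>2\varepsilon)$. Apart from a set of density zero, these $k$ satisfy $c_{k+1}>\varepsilon$. In view of (\ref{E:key}), and letting $\varepsilon\to0$, it suffices to prove that $\mu(\Gamma>0)\ge1/n$.

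Let $N_j$ be a decreasing base of neighborhoods of $0$. The functions
\[
a\longmapsto\mu(A^\pm\cap(a+N_j))/\mu(N_j)
\]
converge to $\one_{A^\pm}$ in $L^1$, and so almost everywhere along a common subsequence. Choose compact sets $K^\pm\subset A^\pm$, of measure greater than $1/(n+1)$, on which the limit is $1$. For $a^\pm\in K^\pm$, the set $(A^+-a^+)\cap(A^--a^-)$ has positive measure. Thus $\Gamma>0$ on $K^+-K^-$.

If $\mu(K^+-K^-)\ge\mu(K^+)+\mu(K^-)$, this measure exceeds $2/(n+1)\ge1/n$. Otherwise, apply (\ref{E:Kneser}) to $K^+$ and $-K^-$. Let $q$ be the index of $G_0$, and let $j$ be the smaller of the numbers of cosets met by these two sets. Then $j/q>1/(n+1)$, so
\[
q\le j(n+1)-1=n(2j-1)-(j-1)(n-1)\le n(2j-1).
\]
It follows that $\mu(K^+-K^-)\ge(2j-1)/q\ge1/n$. This proves the bound.

For sharpness, choose a law on $\{0,\ldots,d-1\}$ with entropy $nh\le\log d$. Choose a residue class modulo $n$ uniformly, put independent symbols with this law on its sites, and put $0$ elsewhere. The resulting process is stationary and ergodic, with entropy $h$. If $n$ does not divide $k-1$, then at least one of $X_1,X_k$ is zero. Every function $f$ on $E^k$ then satisfies
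\[
f(X_1,\Xi,X_k)=f(X_1,\Xi,0)+f(0,\Xi,X_k)-f(0,\Xi,0)
\]
almost surely, so $k\in\V(X)$. The nonvanishing lengths thus have upper density at most $1/n$, and equality holds.

\section{Applications}

We give two uses of the results. The first returns to the Markov setting of \cite{Alhakim2026}. The second turns the density statements into exact identities for Lipschitz observables.

\subsection{Markov chains and doubly stochastic measures}

Let $X$ be a stationary Markov chain with kernel $K$ and invariant law $\nu$. Put
\[
v^+(x)=\Var(X_1\mid X_0=x),\qquad v^-(x)=\Var(X_{-1}\mid X_0=x).
\]
For $k\ge3$ there is an exact criterion:
\[
\I_k=\{0\}\quad\Longleftrightarrow\quad\langle v^-,K^{k-3}v^+\rangle_{L^2(\nu)}=0 .
\]
Indeed, $\gamma_k=0$, so Proposition~\ref{P:corner} gives the forward implication. Conversely, let $f\in\I_k$. On $\{v^+(X_{k-1})=0\}$, the function $f$ equals its conditional mean given the left block, and so is zero. The same holds on $\{v^-(X_2)=0\}$, using the right block. These two events cover almost everything when the inner product vanishes.

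At $k=2$, vanishing requires no determinism of this kind. Take $S=\{2\}$ in Section~\ref{S:sharing}. Equation (\ref{E:shares}) becomes
\[
X_{t+1}^{n,2}=f_n(X_t,X_{t+1})-X_t^{n,1},
\]
while $X_{t+1}^0$ and $(X_{t+1}^{n,1})_{n\ge1}$ are jointly independent of $X_{\le t}$. Solving level by level shows that $X$ is a Markov chain.

The sequence $(X_2^{n,1})_n$ has a nonatomic law and is independent of $X_1$. So every Borel graph $\{x_2=g(x_1)\}$ is $\pi_2$-null. For the other direction, place the windows $\{0,1\}$ and $\{1,2\}$ of every level at their left sites. The sequence $(X_1^{n,2})_n$ is then nonatomic and independent of $X_2$. By Lemma~\ref{L:move}, every graph $\{x_1=g(x_2)\}$ is also $\pi_2$-null.

After a measure isomorphism, $\nu$ is uniform on $[0,1]$. By the Douglas--Lindenstrauss criterion, $\pi_2$ is an extreme doubly stochastic measure. Like Losert's example \cite{Losert1982}, it is not carried by countably many graphs. In addition, the sums $u(x)+v(y)$ are dense in $L^2(\pi_2)$, and the two-step kernel has a density between $1-r_2$ and $1+r_2$. For this chain, the layer that supplies the eigenvalue $k-1$ in \cite{Alhakim2026} is zero, while the layers for $1,\ldots,k-2$ are all nonzero.

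\subsection{Exact superposition formulas}

Kolmogorov's theorem \cite{Kolmogorov1957} embeds a cube in a larger cube so that continuous functions become sums of functions of single coordinates. The following statement is a stationary counterpart for Lipschitz functions.

\begin{corollary}
The $[0,1]$-valued processes above can be chosen so that, for every $k\ge2$ and every Lipschitz $F:[0,1]^k\to\mathbb R$, the following identities hold almost surely.
\begin{enumerate}
\item[(a)] In Theorem~\ref{T:arbitrary} with $S=\{2,3,\ldots\}$,
\[
F(X_1,\ldots,X_k)=g_1(X_1)+\cdots+g_k(X_k),\qquad g_j\in L^2(\pi_1).
\]
\item[(b)] In Theorem~\ref{T:generator},
\[
F(X_1,\ldots,X_k)=a(X_1)+b(X_k),\qquad a,b\in C[0,1].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Only the injection of $E$ into $[0,1]$ has to be chosen. Enumerate as $e_1,e_2,\ldots$ the indicators on $E$ that a given coordinate has a given value, and call them digits. For positive numbers with $\rho_1\le1/3$ and $\rho_{i+1}\le\rho_i/3$, the map $\iota=\sum_i\rho_ie_i$ is injective. Let $\iota_i$ be its $i$th partial sum. Applying these maps at each site, we have on $E^k$
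\[
F\circ\iota=F(0)+\sum_{i\ge1}(F\circ\iota_i-F\circ\iota_{i-1}).
\]
The $i$th term is a linear combination of the $2^{ik}$ indicators that specify the first $i$ digits at all $k$ sites. Its coefficients are at most $C_F\rho_i$ in absolute value. These indicators come from $\mathcal C_k$ and do not depend on the $\rho_i$.

For (a), expand each indicator by (\ref{E:additive}), and let $L_{i,k}$ be the sum of the $L^2$ norms of all the resulting terms. Choose the $\rho_i$ so small that $\rho_iL_{i,k}\le2^{-i}$ whenever $2\le k\le i$. For every $k$ and $F$, the terms belonging to each site then form an absolutely convergent series in $L^2$.

For (b), use (\ref{E:endpoints}). Each $A^n_t$ and $\widetilde A^n_t$ is finite-valued, and so is a finite linear combination of digits of $X_t$. Each digit is a continuous function on the Cantor set $\{\sum_i\rho_i\omega_i:\omega_i\in\{0,1\}\}$. Repeat the argument with supremum norms on that set, which again do not depend on the $\rho_i$. The two series converge uniformly, and their limits extend continuously to $[0,1]$.
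\end{proof}

For example, coin tossing has a real-valued generating process with trivial one-sided tails for which every product $X_1X_2\cdots X_k$ equals $a_k(X_1)+b_k(X_k)$, with $a_k$ and $b_k$ continuous. By Theorem~\ref{T:exact}, such identities cannot extend to all square-integrable $F$ at all large lengths.

\section{Conclusion}

The meaning of $\I_k=\{0\}$ depends on the conditional laws of the process. For a dominated ergodic process, vanishing at all large lengths forces determinism in at least one direction, and on a finite alphabet positive entropy gives a sharp bound on how often vanishing can occur. Without domination, any set of vanishing lengths is compatible with arbitrarily fast $\psi$-mixing from lag two onward. Vanishing at every length is also compatible with any finite entropy, fully retained in both time directions. Vanishing alone therefore does not measure the length of memory.

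One case between our results remains open. Theorem~\ref{T:generator} gives finite-entropy processes with trivial one-sided tails and no nonzero incremental space, while Theorem~\ref{T:limits} excludes nonconstant absolutely regular ones. We do not know whether a nonconstant process of finite entropy, with every $\I_k$ zero, can be strongly mixing in the sense of Rosenblatt.

\end{document}
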